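\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\eps}{\epsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The Permuted Frequency Diverse Array: A Thumbtack Beampattern with the Lowest Possible Sidelobe Base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Random Frequency Diverse Array (RFDA) separates direction from range, but its beampattern stands on a sidelobe base whose peaks rise well above their root-mean-square (RMS) level. We show that reordering the carriers can remove this excess as the number of elements $N$ grows. There is one permutation, the same for all lists of frequency offsets, under which the base is at most $(1+|\Phi|+o(1))/\sqrt N$, where $\Phi$ is the range response. This holds in every direction and throughout any fixed number of range cells, on and off the grid. No ordering can go below $\sqrt{(1-|\Phi|^2)/N}$, so the constant is optimal wherever $\Phi$ is small. For logarithmic offsets, another permutation attains the lower bound asymptotically at every range of the window, including the mainlobe. The proof divides the array into interleaved subarrays and lets only one of them be exceptional in each direction. We also find the exact optimal constant for $M$ generic carriers over unlimited range, and obtain a base of order $(\log\log N)/\sqrt N$ over $N$ range cells.
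\end{abstract}

\begin{IEEEkeywords}
Array antenna, frequency diverse, peak sidelobe, flat polynomials, discrepancy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} Frequency Diverse Array (FDA) gives each element its own carrier, so that the beampattern depends on range as well as direction \cite{antonik}. With linearly increasing offsets, the two are coupled along a ridge. A basic design problem is to turn this ridge into a thumbtack with sidelobes as low as possible, since the sidelobes of strong targets hide weak ones.

Liu, Ruan, Wang, and Nehorai \cite{liu} obtained a thumbtack by drawing the carriers at random. They showed that the sidelobe base of their RFDA has variance $(1-|\Phi(p)|^2)/N$ at range difference $p$. False alarms and mutual coherence, however, depend on the highest sidelobe. Their estimate of it on $M$ range cells is about $\sqrt{\log(MN)/N}$. The logarithm is real: with two carriers the pattern contains a random $\pm1$ polynomial, whose maximum is asymptotic to $\sqrt{N\log N}$ \cite{halasz}.

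Many other assignments have been proposed. They include logarithmic offsets \cite{khan}, offsets found by genetic search \cite{xiong}, randomly permuted linear offsets \cite{akyazi}, and Costas-type offsets; see the survey \cite{survey}. Algebraic hopping codes \cite{costas,bellegarda} have good properties on a discrete grid, but targets also lie between grid points. A direct use of Spencer's discrepancy theorem \cite{spencer} gives order $\sqrt{(\log M)/N}$ on $M$ grid ranges, which still degrades with the number of cells. To our knowledge, the lowest achievable level has not been determined.

The closest earlier result concerns two carriers. OpenAI \cite{oai} recently proved that a $\pm1$ polynomial of length $N$ can have maximum modulus $(1+o(1))\sqrt N$, and later that it can be ultraflat \cite{oai2}. That is a statement about one polynomial. An FDA produces a different polynomial at every range, and a single assignment must flatten the whole continuum of them with a constant that does not grow with the number of carriers.

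Our approach is to divide the array into interleaved subarrays so that, in each direction, all subarrays but one have nearly the same array factor. The range then has almost nothing to combine coherently. This imitates Dillon's spreads over finite fields \cite{dillon}, which do not directly apply to a finite aperture with continuous directions. We obtain the property from a decision tree in which the subarrays take turns claiming elements. The tree is realized on the aperture by the analytic method of \cite{oai}, which we carry over to vector coefficients. The contributions are the following.

\begin{enumerate}
\item We prove that one permutation brings the sidelobe base of every FDA down to the RMS level, asymptotically, wherever the range response is small (Theorem~\ref{th:main}).
\item For logarithmic offsets, we prove that the peak can asymptotically equal the RMS level at all ranges of a window simultaneously (Theorem~\ref{th:log}).
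\item For $M$ rationally independent carriers and unlimited range, we show that the optimal constant is exactly $\sqrt{2(1-1/M)}$ (Theorem~\ref{th:generic}).
\item Over $N$ range cells, we reduce the factor $\sqrt{\log N}$ to $O(\log\log N)$, and show that permuted linear offsets cannot reach the factor $1$ (Theorem~\ref{th:long}).
\end{enumerate}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:beam} states the main results. Section~\ref{sec:method} builds the permutations. Section~\ref{sec:perf} treats long range windows, and Section~\ref{sec:end} concludes.

\textit{Notations}: $j=\sqrt{-1}$, $e(x)=e^{j2\pi x}$, and $\mathbb T=\mathbb R/\mathbb Z$. Integrals over tori use probability measure, and logarithms are natural. The unit vectors of $\mathbb R^M$ are $\mathbf e_i$, and $\mathbf g=[1/M,\dots,1/M]^T$. For $\mathcal A\subseteq\{0,\dots,N-1\}$, we put $S_{\mathcal A}(q)=\sum_{n\in\mathcal A}e(nq)$, and $D(q)=\sum_{n=0}^{N-1}e(nq)$. The letter $C$ denotes absolute constants that may change from line to line.

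\section{System Sketch and Signal Model}
\label{sec:model}

We use the narrowband model of \cite{liu}. A uniform linear array has $N$ elements with spacing $d$. Element $n$ transmits and receives on the carrier $f_c+m_n\Delta f$. Up to a factor of modulus one, the response to a target at $(\theta_1,r_1)$ of the filter matched to $(\theta_2,r_2)$ is
\begin{equation}
\beta(q,p)=\frac1N\sum_{n=0}^{N-1}e(nq+m_np),
\end{equation}
where $q=2(\sin\theta_1-\sin\theta_2)f_cd/c$ and $p=2(r_1-r_2)\Delta f/c$, with $c$ the propagation speed. Both $q$ and $p$ are continuous variables.

We split a design into a list of real offsets $x_1\le\dots\le x_N$, with repetitions allowed, and a permutation $n(1),\dots,n(N)$ of the elements. The assignment is $m_{n(r)}=x_r$. The list alone determines the range response and the effective bandwidth,
\begin{equation}
\Phi(p)=\frac1N\sum_{r=1}^Ne(x_rp),\qquad
B=\min_{x_*\in\mathbb R}\Big(\frac1N\sum_{r=1}^N(x_r-x_*)^4\Big)^{1/4}.
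\end{equation}
The product $B|p|$ measures the range difference in resolution cells, up to a shape factor. For the quantiles of each carrier distribution in \cite{liu} (Gaussian, continuous uniform, and discrete uniform), $B$ stays bounded as $N\to\infty$.

\section{The Beampattern of a Permuted FDA}
\label{sec:beam}

\subsection{Definition and Basic Results}

An RFDA that draws its offsets from the list has mean beampattern $D(q)\Phi(p)/N$. This separable pattern contains the mainlobe and does not depend on the permutation.

\begin{definition}
The \textit{sidelobe base} of a design is
\begin{equation}
\tb(q,p)=\beta(q,p)-\frac1ND(q)\Phi(p)=\frac1N\sum_{n=0}^{N-1}\big(e(m_np)-\Phi(p)\big)e(nq).
\end{equation}
\end{definition}

By Parseval's identity, $\int_0^1|\tb(q,p)|^2dq=(1-|\Phi(p)|^2)/N$ for every permutation. The RFDA variance of \cite{liu} is therefore also a limit on all designs:
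\begin{equation}
\label{eq:lower}
\sqrt N\max_q|\tb(q,p)|\ge\sqrt{1-|\Phi(p)|^2}\qquad\text{for every }p.
\end{equation}

\subsection{Arbitrary Offsets}

\begin{theorem}
\label{th:main}
There are numbers $\eps_N\to0$ and, for each $N$, a permutation with the following property. For every list of offsets and all real $q$ and $p$,
\begin{equation}
\label{eq:main}
\sqrt N\,|\tb(q,p)|\le1+|\Phi(p)|+\eps_N(1+B|p|).
\end{equation}
\end{theorem}

\textbf{Proof:} See Subsection~\ref{sub:proofs}. \done

\textit{Remarks}: The last term vanishes on every window $B|p|=o(1/\eps_N)$, so the window may contain a growing number of range cells. Within it, (\ref{eq:lower}) and (\ref{eq:main}) agree as $\Phi(p)\to0$. For example, take the linear offsets $0,\dots,N-1$ and a separation of $k=N|p|$ cells, where $1\le k\le N/2$ need not be an integer. Then $|\Phi(p)|\le1/(2k)$, and
\[
\sqrt{1-\frac1{4k^2}}\le\sqrt N\max_q|\tb(q,p)|\le1+\frac1{2k}+\eps_N(1+k).
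\]

\begin{corollary}
Let $M\ge2$ divide $N$, with $M=o(1/\eps_N)$, and let each of the offsets $0,\dots,M-1$ occur $N/M$ times. With the above permutation, the $N\times MN$ observing matrix for the grid $q=k/N$, $p=i/M$ has mutual coherence $(1+o(1))/\sqrt N$. No assignment has mutual coherence below $1/\sqrt N$.
\end{corollary}

\textbf{Proof:} The columns of one range cell form an orthogonal basis of $\mathbb C^N$, which gives the lower bound. Between different cells, $\Phi(p)=0$ and $B|p|\le M$, so (\ref{eq:main}) gives the upper bound. \done

\subsection{Logarithmic Offsets}

Theorem~\ref{th:main} leaves a gap inside the range mainlobe. For the offsets of \cite{khan}, a different permutation closes it.

\begin{theorem}
\label{th:log}
Let $x_r=\log r$, and fix $p_0,\eps>0$. For every sufficiently large $N$, there is a permutation such that
\begin{equation}
\sqrt{1-|\Phi(p)|^2}\le\sqrt N\max_q|\tb(q,p)|\le\sqrt{1-|\Phi(p)|^2}+\eps
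\qquad\text{for all }|p|\le p_0.
\end{equation}
\end{theorem}

\textbf{Proof:} See Subsection~\ref{sub:proofs}. \done

Thus, at each range, the worst sidelobe of this array is asymptotically one standard deviation of the corresponding RFDA.

\section{Frequency Assignment Method}
\label{sec:method}

We first divide the elements into $M$ subarrays, one for each subband, and then order the elements within each subarray.

\subsection{Division into Subarrays}

Let $N\ge M\ge2$ and $r_i=\lfloor iN/M\rfloor$. A partition $\mathcal A_1,\dots,\mathcal A_M$ of $\{0,\dots,N-1\}$ is \textit{balanced} if $|\mathcal A_i|=N_i\triangleq r_i-r_{i-1}$. Its deviation vector is
\begin{equation}
\mathbf s(q)=[S_{\mathcal A_1}(q),\dots,S_{\mathcal A_M}(q)]^T-D(q)\mathbf g.
\end{equation}

\begin{definition}
A \textit{selection tree} is a finite binary tree with leaves labeled by $1,\dots,M$. Each internal node $t$ has a coin, which leads to the child $t1$ with probability $\delta_t\in(0,1)$ and to $t0$ otherwise. The label reached from the root must be uniformly distributed. We write $P_t$ for the probability of reaching $t$, and $\bm\nu_t\in\mathbb R^M$ for the conditional distribution of the label given that $t$ is reached. We put $\mathbf d_t=\bm\nu_{t1}-\bm\nu_{t0}$.
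\end{definition}

Running a tree independently for each element gives an RFDA, whichever tree is used. The next theorem gives a different outcome, in which each direction sees only one coin.

\begin{theorem}
\label{th:tree}
Fix a selection tree, $\eps>0$, and numbers $\kappa_t>0$ such that
\begin{equation}
\label{eq:budget}
\sum_t P_t\delta_t(1-\delta_t)/\kappa_t^2\le1,
\end{equation}
where the sum is over internal nodes. For every sufficiently large $N$, there is a balanced partition with the following property. For each $q$, there are an internal node $t$ and a complex number $\zeta$, $|\zeta|\le1$, such that
\begin{equation}
\big\|\mathbf s(q)-\sqrt N\zeta\kappa_t\mathbf d_t\big\|_1\le\eps\sqrt N.
\end{equation}
\end{theorem}

\textbf{Proof:} See the Appendix. \done

\begin{corollary}
\label{co:list}
Let $i_1,\dots,i_T$ contain each of the labels $1,\dots,M$ equally often, and put
\[
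\mathbf d_t=\mathbf e_{i_t}-\frac1{T-t}\sum_{t'>t}\mathbf e_{i_{t'}},\qquad1\le t<T.
\]
Let $0<\eps\le1$. For every sufficiently large $N$, there is a balanced partition such that each $q$ has $|\zeta|\le1$ and $t$ with
\begin{equation}
T-t\ge\eps^3T/2,\qquad\big\|\mathbf s(q)-\sqrt N\zeta\mathbf d_t\big\|_1\le3\eps\sqrt N.
\end{equation}
\end{corollary}

\textbf{Proof:} Use the tree that scans the sequence and stops at position $t$ with conditional probability $\delta_t=1/(T-t+1)$. It has the stated vectors $\mathbf d_t$, and $P_t\delta_t=1/T$. Set $\kappa_t=1+\eps$ if $T-t\ge\eps^3T/2$, and $\kappa_t=\eps$ otherwise. The sum in (\ref{eq:budget}) is at most $(1+\eps)^{-2}+\eps/2\le1$. Since $\|\mathbf d_t\|_1\le2$, the vector $\kappa_t\mathbf d_t$ is within $2\eps$ of $\mathbf d_t$ in the first case, and within $2\eps$ of $\mathbf0$ in the second. Apply Theorem~\ref{th:tree}, and in the second case replace $(\zeta,t)$ by $(0,1)$. \done

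\subsection{Ordering within a Subarray}

We use Spencer's theorem \cite{spencer,lovett} in this form: any $k$ vectors in $[-1,1]^m$ have a signed sum of $l_\infty$ norm at most $C\sqrt{k\log(2+m/k)}$. The next lemma is a multivalued version of the dyadic rounding in \cite{lsv,oai}.

\begin{lemma}
\label{le:round}
Let $\mathbf a_n$ be finitely many random vectors in $[-1,1]^m$. Suppose that $\mathbf a_n$ takes some value with probability at least $1-s_n$, where $\sum_ns_n\le s$ and $s>0$. Then there are points $\mathbf a_n^\circ$ in their supports with
\[
\Big\|\sum_n(\mathbf a_n^\circ-\mathbb E\mathbf a_n)\Big\|_\infty\le C\sqrt{s\log(2+m/s)}.
\]
\end{lemma}

\textbf{Proof:} Call the distinguished value the leader. Replace each distribution by the uniform distribution on a list of $2^l$ support points in which the leader has a share of at least $1-s_n$. For large $l$, this can be done with an arbitrarily small change in the means. Together, the lists contain at most $2^ls$ non-leaders.

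Pair up the entries of each list. At most $2^ls$ pairs have unequal entries. By Spencer's theorem, applied to their half-differences, we can keep one entry of each pair so that the sum of the means moves by at most $C2^{-l}\sqrt{2^ls\log(2+m/s)}$. The complementary choice obeys the same bound, and one of the two choices keeps at most half of the non-leaders. Take that one, repeat until $l=0$, and sum the geometric series. \done

By Bernstein's inequality, a trigonometric polynomial with frequencies in $\{0,\dots,N-1\}$ is bounded by twice its maximum on the $8N$ points $q=k/(8N)$. Lemma~\ref{le:round} therefore controls such a polynomial at all $q$ using $16N$ real coordinates. Put $\psi(a)=\sqrt N(a/N)^{5/12}$.

\begin{lemma}
\label{le:order}
Every nonempty $\mathcal A\subseteq\{0,\dots,N-1\}$ can be ordered so that each initial or final segment $\mathcal B$ satisfies
\[
\max_q\Big|S_{\mathcal B}(q)-\frac{|\mathcal B|}{|\mathcal A|}S_{\mathcal A}(q)\Big|\le C\psi(|\mathcal B|).
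\]
\end{lemma}

\textbf{Proof:} Given a set of $a\ge2$ elements, pair them up, leaving at most one over. Apply Lemma~\ref{le:round} to a uniform choice from each pair, and note that $\sqrt{a\log(2+16N/a)}\le C\psi(a)$. This splits the set into parts of sizes $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$. For all $q$, the average of $e(nq)$ on either part is within $C\psi(a)/a$ of the average on the whole set.

Split $\mathcal A$ recursively, always listing the first part before the second. If $\mathcal B$ occurs in the recursion, a geometric sum over its ancestors shows that its average is within $C\psi(|\mathcal B|)/|\mathcal B|$ of that of $\mathcal A$. This proves the bound for such sets. An initial or final segment is a disjoint union of them, with at most one from each depth. Sets at depth $l$ have size $|\mathcal A|2^{-l}$, rounded up or down, so a second geometric sum finishes the proof. \done

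Given a list of offsets, let the $i$th entry $h_i$ of $\mathbf h=\mathbf h(p)$ be the average of $e(x_rp)$ over the subband $r_{i-1}<r\le r_i$. Then
\begin{equation}
\label{eq:h}
\|\mathbf h\|_\infty\le1,\qquad|\mathbf g^T\mathbf h-\Phi(p)|\le M/N.
\end{equation}

\begin{lemma}
\label{le:perm}
For every balanced partition, there is a permutation such that, for every list and all $q$ and $p$,
\[
\big|N\tb(q,p)-\mathbf s(q)^T\mathbf h(p)\big|\le M+CM^{-1/12}B|p|\sqrt N.
\]
\end{lemma}

\textbf{Proof:} List $\mathcal A_1,\dots,\mathcal A_M$ in turn, each in the order of Lemma~\ref{le:order}. Then
\[
N\beta(q,p)=\sum_iS_{\mathcal A_i}(q)h_i+\sum_i\sum_{r_{i-1}<r\le r_i}\Big(e(n(r)q)-\frac{S_{\mathcal A_i}(q)}{N_i}\Big)e(x_rp).
\]
By (\ref{eq:h}), the first sum is within $M$ of $\mathbf s(q)^T\mathbf h+D(q)\Phi(p)$.

In the second sum, let $Z_r$ be the partial sum of the bracketed terms up to index $r$. It vanishes at each $r_i$. Put $u_r=\min(r,N-r)/N$. Applying Lemma~\ref{le:order} to the shorter of the two segments into which $r$ cuts its subarray gives
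\[
|Z_r|\le C\sqrt N\min(u_r,2/M)^{5/12}\le C\sqrt NM^{-1/12}u_r^{1/3}.
\]
Summation by parts bounds the second sum by $2\pi|p|\sum_{r<N}|Z_r|(x_{r+1}-x_r)$. Let $x_*$ attain the minimum in the definition of $B$. For $x_r<x<x_{r+1}$, Markov's inequality gives $u_r\le B^4/(x-x_*)^4$. Hence
\[
\sum_{r<N}u_r^{1/3}(x_{r+1}-x_r)\le\int_{\mathbb R}\min\big\{1,(B/|x-x_*|)^{4/3}\big\}dx=8B,
\]
which proves the lemma. \done

\subsection{Choice of the Scanning Order}
\label{sub:proofs}

Corollary~\ref{co:list} and Lemma~\ref{le:perm} give, for large $N$, a permutation that does not depend on the offsets and satisfies
\begin{equation}
\label{eq:master}
\sqrt N\,|\tb(q,p)|\le\max_{T-t\ge\eps^3T/2}|\mathbf d_t^T\mathbf h(p)|+4\eps+CM^{-1/12}B|p|.
\end{equation}
It remains to choose the sequence $i_1,\dots,i_T$.

\textbf{Proof of Theorem~\ref{th:main}:} Given $0<\eps\le1$, take $M$ with $CM^{-1/12}\le\eps$. Let the sequence repeat the cycle $1,\dots,M$ a total of $\lceil2\eps^{-4}\rceil$ times. After position $t$, each label occurs $(T-t)/M$ times, up to an error below one. For every $t$ in (\ref{eq:master}), therefore,
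\[
\|\mathbf d_t-(\mathbf e_{i_t}-\mathbf g)\|_1\le M/(T-t)\le\eps.
\]
This is the spread property: all subarrays except $\mathcal A_{i_t}$ have nearly the same array factor. By (\ref{eq:h}),
\[
|\mathbf d_t^T\mathbf h|\le|h_{i_t}-\Phi(p)|+\eps+M/N\le1+|\Phi(p)|+2\eps
\]
for large $N$. So (\ref{eq:main}) holds with $6\eps$ in place of $\eps_N$ for all $N\ge N_0(\eps)$. Letting $\eps$ decrease sufficiently slowly with $N$ proves the theorem. For the finitely many remaining $N$, take $\eps_N=2\sqrt N$. \done

\textbf{Proof of Theorem~\ref{th:log}:} Use the sequence $M,M-1,\dots,1$. The vectors in (\ref{eq:master}) are then
\[
\mathbf d=\mathbf e_{k+1}-\frac1k\sum_{i\le k}\mathbf e_i,\qquad\eps^3M/2\le k<M.
\]
Taking $x_*=\log N$ gives $B^4\le\int_0^1\log^4u\,du=24$. Put $\omega=2\pi p$, so that $e(x_rp)=r^{j\omega}$. For fixed $M$ and $N\to\infty$, Riemann sums give, uniformly in $|p|\le p_0$,
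\[
h_i=(N/M)^{j\omega}\int_{i-1}^iu^{j\omega}du+o(1),\qquad
|\Phi(p)|=\frac1{\sqrt{1+\omega^2}}+o(1).
\]
Now $k^{-1}\int_0^ku^{j\omega}du=k^{j\omega}/(1+j\omega)$, and $|u^{j\omega}-k^{j\omega}|\le|\omega|/k$ on $[k,k+1]$. Consequently,
\[
|\mathbf d^T\mathbf h|\le\Big|1-\frac1{1+j\omega}\Big|+\frac{|\omega|}k+o(1)
\le\sqrt{1-|\Phi(p)|^2}+\frac{4\pi p_0}{\eps^3M}+o(1).
\]
Take $M$ large and then $N$ large in (\ref{eq:master}). This gives the upper bound with $5\eps$ in place of $\eps$, which suffices. The lower bound is (\ref{eq:lower}). \done

\section{Performance Analysis over Long Range Windows}
\label{sec:perf}

\subsection{A Fixed Set of Carriers}

\begin{theorem}
\label{th:generic}
Fix $M\ge2$ offsets $\xi_1,\dots,\xi_M$ that are linearly independent over $\mathbb Q$, and give $\xi_i$ to the elements of $\mathcal A_i$. With the minimum taken over balanced partitions,
\begin{equation}
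\lim_{N\to\infty}\sqrt N\min\sup_{q,p\in\mathbb R}|\tb(q,p)|=\kappa\triangleq\sqrt{2(1-1/M)}.
\end{equation}
The upper bound is attained by partitions that work for all real $\xi_1,\dots,\xi_M$.
\end{theorem}

\textbf{Proof:} Let $\mathbf u(q)$ have entries $u_i=S_{\mathcal A_i}(q)-D(q)N_i/N$. Then $N\tb=\sum_iu_ie(\xi_ip)$. Its supremum over $p$ is at most $\|\mathbf u\|_1$, with equality for independent offsets by Kronecker's theorem. Since $\sum_iu_i=0$, we have $|u_i|\le\|\mathbf u\|_1/2$, and so $\|\mathbf u\|_1^2\ge2\|\mathbf u\|_2^2$. The lower bound follows from
\[
\int_0^1\|\mathbf u(q)\|_2^2dq=\sum_iN_i(1-N_i/N)=(1-1/M+o(1))N.
\]

For the upper bound, use the tree of reservoir sampling. Start with label $1$, and at step $k=2,\dots,M$ replace the current label by $k$ with probability $1/k$. The final label is uniform. The label held after step $k$ survives with probability $k/M$. A node at step $k$ with current label $i$ therefore has $\mathbf d_t=(k/M)(\mathbf e_k-\mathbf e_i)$. Put $\kappa_t=\kappa M/(2k)$. Then $\|\kappa_t\mathbf d_t\|_1=\kappa$, and the sum in (\ref{eq:budget}) is
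\[
\sum_{k=2}^M\frac{k-1}{k^2}\cdot\frac{4k^2}{\kappa^2M^2}=1.
\]
Theorem~\ref{th:tree} and $\|\mathbf u-\mathbf s\|_1\le M$ complete the proof. \done

\textit{Remarks}: The case $M=2$ recovers the main theorem of \cite{oai}. For $M\ge3$, we have $\kappa>1$. Kronecker's approximation holds to any given accuracy on a finite window that does not depend on $N$. Hence the term $|\Phi(p)|$ cannot be deleted from (\ref{eq:main}).

\subsection{As Many Range Cells as Elements}

\begin{theorem}
\label{th:long}
(a) For every $N\ge3$, there are $m_n\in[0,N]$ such that, for all $q$ and all $|p|\le1$,
\begin{equation}
\Big|\Phi(p)-\int_0^1e(Npy)\,dy\Big|+|\tb(q,p)|\le\frac{C\log\log N}{\sqrt N}.
\end{equation}
(b) Every permutation of the offsets $0,\dots,N-1$ satisfies
\begin{equation}
\sqrt N\max_{q,p}|\tb(q,p)|\ge\sqrt{35/18-\log2}-o(1),
\end{equation}
and the constant exceeds $1.11$.
\end{theorem}

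\textbf{Proof:} (a) We start from a quadratic congruence code, as in \cite{bellegarda}, and reassign the elements near the band edges. Take a prime $P\in[4N,8N]$, and let $y_n$ be the fractional part of $n^2/P$. The bound of Fiedler, Jurkat, and K\"orner \cite{fjk} for finite theta sums gives
\begin{equation}
\label{eq:fjk}
\Big|\sum_{n=0}^{N-1}e(kn^2/P+nq)\Big|\le C(N/\sqrt P+\sqrt P)\le C\sqrt N
\end{equation}
for all real $q$ and all integers $k$ prime to $P$.

Let $\eta=1/\log(8N)$ and $w(y)=\min\{1,y/\eta,(1-y)/\eta\}$ on $[0,1]$, with $w=0$ elsewhere. Its Fourier transform satisfies $|\hat w(u)|\le\min\{1,|u|^{-1},\eta^{-1}u^{-2}\}$. Let $Y_n=y_n$ with probability $w(y_n)$, and otherwise draw $Y_n$ from the density $(1-w)/\eta$ on $[0,1]$. For $|v|\le N$, we have $\mathbb E\,e(vY_n)=f(y_n)$, where
\[
f(y)=w(y)e(vy)+(1-w(y))\alpha,\qquad\alpha=\eta^{-1}\int_0^1(1-w(y))e(vy)\,dy.
\]
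The function $f$ is continuous on $\mathbb T$. Its Fourier coefficients are $\hat f(0)=\int_0^1e(vy)dy$ and $\hat f(k)=\hat w(k-v)-\alpha\hat w(k)$ for $k\ne0$. Thus $\sum_k|\hat f(k)|\le C\log(1/\eta)$, and the nonzero multiples of $P$ contribute at most $C/(\eta P^2)$ to this sum. By (\ref{eq:fjk}),
\begin{equation}
\label{eq:mean}
\Big|\sum_n\mathbb E\,e(nq+vY_n)-D(q)\int_0^1e(vy)\,dy\Big|\le C\sqrt N\log\log N.
\end{equation}

The residues $n^2\bmod P$, $0\le n<N$, are distinct. Hence at most $2\eta P+1\le C\eta N$ of the $Y_n$ are random. Apply Lemma~\ref{le:round} to the real and imaginary parts of $e(nq+vY_n)$ on a grid of spacing $N^{-2}$ in $[0,1]\times[-N,N]$. Here $m\le CN^5$, so we can fix the $Y_n$ at a cost of $C\sqrt{\eta N\log N}\le C\sqrt N$. The derivatives of the error are $O(N^2)$, so leaving the grid costs $O(1)$. Set $m_n=NY_n$ and $v=Np$. Then (\ref{eq:mean}) holds without the expectation. Its case $q=0$ gives the bound on $\Phi$, and the triangle inequality gives the bound on $\tb$.

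(b) On the square $\{0,\dots,N-1\}^2$, put $u(n,m)=1_{\{m=m_n\}}-1/N$, and let $u=0$ outside it. The Fourier transform of $u$ is $N\tb$, and $\sum u^2=N-1$. Let $K=\sqrt N\max|\tb|$. We may assume $K\le2$. Dirichlet kernels have $L^1$ norm $O(\log N)$, so the sum of $u$ over any rectangle is $O(\sqrt N\log^2N)$.

Let $R$ be the aperiodic autocorrelation of $u$. For $|k|,|l|<N$, the autocorrelation of $1_{\{m=m_n\}}$ at lag $(k,l)$ is then
\[
R(k,l)+(1-|k|/N)(1-|l|/N)+O(N^{-1/2}\log^2N).
\]
This quantity is an integer. Writing $\langle z\rangle=\min(z,1-z)$, we obtain
\[
\sum_{k,l}R(k,l)^2\ge(N-1)^2+\Big(4\int_0^1\!\!\int_0^1\langle ab\rangle^2\,da\,db-o(1)\Big)N^2.
\]
The double integral equals $\int_0^1\langle z\rangle^2\log(1/z)\,dz=17/72-(\log2)/4$. The left side equals $\iint|N\tb|^4dq\,dp\le K^2N(N-1)$. Hence $K^2\ge35/18-\log2-o(1)$. \done

\section{Conclusion}
\label{sec:end}

The standard deviation of the RFDA beampattern is a lower bound on the peak sidelobe base of every FDA with the same offsets. We showed that a permutation attains it asymptotically: wherever the range response is small for arbitrary offsets, and throughout the window for logarithmic offsets.

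Theorems~\ref{th:main}--\ref{th:generic} are existence results in the narrowband model. They give no useful rate of convergence and no design for small arrays. Theorem~\ref{th:long}(a) holds for all $N\ge3$, but whether its factor $\log\log N$ can be replaced by a constant remains open.

\appendix[Proof of Theorem~\ref{th:tree}]

Step 1 encodes the tree as a vector polynomial whose Fourier coefficients each point along one $\mathbf d_t$. The scalar recursion in Step 1, and the spreading, sampling, and rounding in Steps 2--4, are adapted from \cite{oai}. We quote one result from that work, where it is deduced from the Pippenger--Spencer theorem.

\begin{lemma}[{\cite[Lemma 3.1]{oai}}]
\label{le:pack}
Let $a_1,\dots,a_r\in\mathbb Z^m\setminus\{0\}$, $r\ge2$, be pairwise nonparallel, and let $w_i>0$ satisfy $2\sum_iw_i<1$. Then there are an integer $H\ge1$ and points $\theta_0,\dots,\theta_{H-1}\in\mathbb T^m$ such that the $2rH$ closed arcs of $\mathbb T$ with centers $\pm a_i\cdot\theta_h$ and lengths $w_i/H$ are pairwise disjoint.
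\end{lemma}

We also need two standard chirp estimates. Fix $\lambda\ne0$ and a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-1/2,1/2)$. Put $I_{W,\lambda}(u)=\int\chi(z)e(W\lambda z^2/2-uz)\,dz$. As $W\to\infty$,
\begin{equation}
\label{eq:chirp}
\sup_u|I_{W,\lambda}(u)|\le\frac{1+o(1)}{\sqrt{W|\lambda|}},\qquad
|I_{W,\lambda}(u)|=O(u^{-2})\quad\text{for }|u|>W|\lambda|/2.
\end{equation}
For the first, Fourier inversion shows that $\sqrt{W|\lambda|}\,|I_{W,\lambda}(u)|$ is the modulus of
\[
\int\hat\chi(\xi)\,e\Big(\frac{\xi u}{W\lambda}-\frac{\xi^2}{2W\lambda}\Big)d\xi=\chi\Big(\frac u{W\lambda}\Big)+O(1/W).
\]
For the second, integrate by parts twice. On the support of $\chi$, the derivative of the phase is at least a fixed multiple of $|u|$ in modulus, and its second derivative is at most $2|u|$ in modulus.

Fix $0<\eta<1/2$. It is specified in Step 4 in terms of $\eps$ and $M$ only. Write $\mathbf v_t=\kappa_t\mathbf d_t$. The entries of each $\mathbf v_t$ sum to zero.

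\textit{Step 1: Encoding the tree.} For $\delta\in(0,1)$, define trigonometric polynomials by
\[
b^{(0)}=\delta,\qquad b^{(l)}=b^{(l-1)}+b^{(l-1)}(1-b^{(l-1)})\cos2\pi y_l.
\]
They take values in $[0,1]$ and have mean $\delta$. Each of their nonzero frequencies has last nonzero coordinate $\pm1$. The nonnegative numbers $\sigma_l=\int b^{(l)}(1-b^{(l)})$ satisfy $\sigma_l\le\sigma_{l-1}-\sigma_{l-1}^2/2$, by integration in $y_l$ and the Cauchy--Schwarz inequality. So $\sigma_l\to0$, which means that $\int(b^{(l)})^2\to\delta$ and $\int(1-b^{(l)})^2\to1-\delta$.

Give each internal node $t$ such a polynomial $b_t$, with mean $\delta_t$, in its own variables. Number all the variables $y\in\mathbb T^J$ so that those of ancestors come first. Let $\rho=1$ at the root, $\rho_{t1}=\rho_tb_t$, and $\rho_{t0}=\rho_t(1-b_t)$. Define $\mathbf F$ by
\[
\mathbf g+\mathbf F(y)=\sum_{\text{leaves }\ell}\rho_\ell(y)\bm\nu_\ell.
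\]
This is a probability vector, and its squared norm is at least $\sum_\ell\rho_\ell^2$. As $l\to\infty$, we have $\int\rho_\ell^2\to P_\ell$. We can therefore fix $l$ so that
\begin{equation}
\label{eq:energy}
\int\|\mathbf F\|_2^2\ge1-1/M-\eta.
\end{equation}

Since $b_t\bm\nu_{t1}+(1-b_t)\bm\nu_{t0}-\bm\nu_t=(b_t-\delta_t)\mathbf d_t$, telescoping gives
\[
\mathbf F=\sum_t\frac{\rho_t(b_t-\delta_t)}{\kappa_t}\,\mathbf v_t.
\]
Every frequency of the $t$th term has last nonzero coordinate $\pm1$, located among the variables of $t$. Different nodes thus have disjoint spectra, and two frequencies are parallel only if they are equal or opposite. Moreover, $\int\rho_t^2(b_t-\delta_t)^2\le P_t\delta_t(1-\delta_t)$. By (\ref{eq:budget}),
\begin{equation}
\label{eq:F}
\mathbf F(y)=\sum_{k\in\mathcal K}c_k\mathbf v_{t(k)}e(k\cdot y),\qquad\sum_{k\in\mathcal K}|c_k|^2\le1.
\end{equation}
Here $c_{-k}=c_k^*\ne0$ and $\mathcal K=\{\pm k_1,\dots,\pm k_E\}$, with $k_1,\dots,k_E$ pairwise nonparallel.

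\textit{Step 2: Spreading the coefficients.} Choose $\gamma\in\mathbb R^J$ with $k\cdot\gamma\ne0$ on $\mathcal K$. For each $s=1,\dots,E$, choose $\omega_s^0\in\mathbb R^J$ orthogonal to $k_s$ but to no other $k_{s'}$. Then choose $\omega_s^1$ with
\[
k_s\cdot\omega_s^1=\frac{(1-\eta/2)|c_{k_s}|^2}{|k_s\cdot\gamma|\prod_{s'\ne s}|k_s\cdot\omega^0_{s'}|}.
\]
Put $\omega_s=\omega_s^0+\tau\omega_s^1$ and $V_k=\prod_s|k\cdot\omega_s|$. As $\tau\downarrow0$, the ratio $V_k|k\cdot\gamma|/\tau$ tends to $(1-\eta/2)|c_k|^2$. Fix $\tau>0$ so that
\begin{equation}
\label{eq:tune}
(1-\eta)|c_k|^2<V_k|k\cdot\gamma|/\tau<|c_k|^2,\qquad k\in\mathcal K.
\end{equation}

Choose $\chi$ with $(\int\chi^2)^{E+1}\ge1-\eta$. For $z\in[-1/2,1/2]^E$, identified with $\mathbb T^E$, let
\[
\mathbf G_0(y,z)=(1-\eta)\Big(\prod_s\chi(z_s)\Big)\mathbf F\Big(y+\frac W2\sum_s\omega_sz_s^2\Big).
\]
All entries of $\mathbf g+\mathbf G_0$ are at least $\eta/M$. The $k$th term of $\mathbf G_0$ contains the factors $\chi(z_s)e(W(k\cdot\omega_s)z_s^2/2)$. Truncate the Fourier series of each factor to the frequencies $|u_s|\le W|k\cdot\omega_s|/2$. By (\ref{eq:chirp}), each factor changes uniformly by $O(1/W)$. The result is a real polynomial
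\[
\mathbf G(x)=\sum_ac_a\mathbf v_{t(a)}e(a\cdot x),\qquad x=(y,z),\quad a=(k,u),\quad t(a)=t(k),
\]
with $\mathbf G-\mathbf G_0\to0$ uniformly as $W\to\infty$. The retained frequencies form a symmetric set, and two of them are parallel only if they are equal or opposite. Over each $k$ there are $(1+o(1))W^EV_k$ of them, and
\[
|c_a|^2\le(1+o(1))(1-\eta)^2|c_k|^2/(W^EV_k).
\]

Put $w=(\gamma/(\tau W^E),0)\in\mathbb R^{J+E}$ and $\lambda_a=a\cdot w\ne0$. By (\ref{eq:F}) and (\ref{eq:tune}), for large $W$,
\begin{equation}
\label{eq:widths}
\sum_a|\lambda_a|<1,\qquad|c_a|^2\le(1-\eta)|\lambda_a|.
\end{equation}
Translation invariance in $y$ gives $\int\|\mathbf G_0\|_2^2=(1-\eta)^2(\int\chi^2)^E\int\|\mathbf F\|_2^2$. By (\ref{eq:energy}), for large $W$,
\begin{equation}
\label{eq:energy2}
\int\chi^2\cdot\int\|\mathbf G\|_2^2\ge1-1/M-5\eta.
\end{equation}
Fix $W$ so large that (\ref{eq:widths}) and (\ref{eq:energy2}) hold, that $\mathbf g+\mathbf G$ is everywhere a probability vector, and that at least two pairs $\pm a$ are retained.

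\textit{Step 3: Sampling on the aperture.} Apply Lemma~\ref{le:pack} to one frequency from each pair $\pm a$, with weights $|\lambda_a|$. We obtain $H$ and points $\theta_h$ such that the closed arcs $\mathcal I_{a,h}$, with centers $a\cdot\theta_h$ and lengths $|\lambda_a|/H$, are pairwise disjoint. None contains $0$, since it would then meet its mirror image. From now on only $N$ varies, and implied constants may depend on all earlier choices.

Let $L=\lfloor N/H\rfloor$ and $z_l=l/L-1/2$. For $0\le h<H$ and $0\le l<L$, set
\[
\mathbf X_{hL+l}=\chi(z_l)\,\mathbf G\Big(l\theta_h+\frac{Lz_l^2}{2H}\,w\Big).
\]
Set $\mathbf X_n=\mathbf0$ for the remaining $n<N$. Every $\mathbf g+\mathbf X_n$ is a probability vector, and
\[
\sum_n\mathbf X_ne(nq)=\sum_{a,h}c_a\mathbf v_{t(a)}e(hLq)U_{a,h}(q),\qquad
U_{a,h}(q)=\sum_l\chi(z_l)\,e\Big(\frac{L\lambda_az_l^2}{2H}+l\phi\Big),
\]
where $\phi=q+a\cdot\theta_h$. Poisson summation gives
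\[
U_{a,h}(q)=L\sum_{\nu\in\mathbb Z}e\big(L(\phi-\nu)/2\big)\,I_{L,\lambda_a/H}\big(L(\nu-\phi)\big).
\]
By (\ref{eq:chirp}), the terms with $|\nu-\phi|>|\lambda_a|/(2H)$ add up to $O(1/N)$. There is at most one other term. It occurs only when $-q\in\mathcal I_{a,h}$, and its modulus is at most $(1+o(1))\sqrt{N/|\lambda_a|}$. The arcs are disjoint, so at most one pair $(a,h)$ has such a term at a given $q$. By (\ref{eq:widths}), for large $N$ and uniformly in $q$,
\begin{equation}
\label{eq:one}
\sum_n\mathbf X_ne(nq)=\sqrt N\zeta\mathbf v_t+O(1/N)
\end{equation}
for some $t=t(q)$ and $|\zeta|=|\zeta(q)|\le1$, with $\zeta(0)=0$.

The same estimates give $\int_0^1U_{a,h}U_{a',h}^*dq=O(N^{-1/2})$ for $a\ne a'$. By Parseval's identity, the cross terms in $\sum_l\|\mathbf X_{hL+l}\|_2^2$ are therefore negligible, and $N^{-1}\sum_n\|\mathbf X_n\|_2^2$ tends to the left side of (\ref{eq:energy2}). The largest entry of a probability vector is at least its squared norm, and $\|\mathbf g+\mathbf X_n\|_2^2=1/M+\|\mathbf X_n\|_2^2$. For large $N$, it follows that
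\begin{equation}
\label{eq:defect}
\sum_n\big(1-\|\mathbf g+\mathbf X_n\|_\infty\big)\le6\eta N.
\end{equation}

\textit{Step 4: Rounding.} Let $i_n$ be a random label with distribution $\mathbf g+\mathbf X_n$. Apply Lemma~\ref{le:round} to the real and imaginary parts of $e(nq)\mathbf e_{i_n}$ at the $8N$ grid directions. Here $m=16MN$, and $s=6\eta N$ by (\ref{eq:defect}). We obtain a partition with
\[
\max_q\Big\|\mathbf s(q)-\sum_n\mathbf X_ne(nq)\Big\|_1\le CM\sqrt{\eta N\log(2+M/\eta)}\le\frac\eps4\sqrt N,
\]
provided that $\eta$ was chosen small enough in terms of $\eps$ and $M$.

At $q=0$, this bound and (\ref{eq:one}) show that the class sizes differ from the $N_i$ by at most $\eps\sqrt N/4+M+1$ in total. Moving at most half that many elements makes the partition balanced. Each move changes $\mathbf s(q)$ by $2$ in $l_1$ norm. The total distance from the main term of (\ref{eq:one}) is thus at most $\eps\sqrt N/2+M+2$, which is below $\eps\sqrt N$ for large $N$. \done

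\begin{thebibliography}{99}

\bibitem{antonik}
P.~Antonik, M.~C. Wicks, H.~D. Griffiths, and C.~J. Baker, ``Frequency diverse array radars,'' in \emph{IEEE Conference on Radar}, 2006.

\bibitem{liu}
Y.~Liu, H.~Ruan, L.~Wang, and A.~Nehorai, ``The random frequency diverse array: A new antenna structure for uncoupled direction-range indication in active sensing,'' arXiv:1603.08188, 2016.

\bibitem{halasz}
G.~Hal\'asz, ``On a result of Salem and Zygmund concerning random polynomials,'' \emph{Studia Sci. Math. Hungar.}, vol.~8, pp. 369--377, 1973.

\bibitem{khan}
W.~Khan, I.~M. Qureshi, and S.~Saeed, ``Frequency diverse array radar with logarithmically increasing frequency offset,'' \emph{IEEE Antennas Wireless Propag. Lett.}, vol.~14, pp. 499--502, 2015.

\bibitem{xiong}
J.~Xiong, W.-Q. Wang, H.~Shao, and H.~Chen, ``Frequency diverse array transmit beampattern optimization with genetic algorithm,'' \emph{IEEE Antennas Wireless Propag. Lett.}, vol.~16, pp. 469--472, 2017.

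\bibitem{akyazi}
A.~Akyazi, A.~Hussain, A.~Abdallah, A.~M. Eltawil, and A.~Celik, ``Beamfocusing beyond the near field: Frequency diverse arrays for OFDM-ISAC systems,'' arXiv:2610.41415, 2026.

\bibitem{survey}
B.~Huang, S.~Ahmed, W.~Jia, M.-S. Alouini, and W.-Q. Wang, ``Frequency diverse arrays: Fundamentals, key insights, and future directions,'' arXiv:2605.02559, 2026.

\bibitem{costas}
J.~P. Costas, ``A study of a class of detection waveforms having nearly ideal range-Doppler ambiguity properties,'' \emph{Proc. IEEE}, vol.~72, pp. 996--1009, 1984.

\bibitem{bellegarda}
J.~R. Bellegarda and E.~L. Titlebaum, ``Time-frequency hop codes based upon extended quadratic congruences,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~24, pp. 726--742, 1988.

\bibitem{spencer}
J.~Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.}, vol.~289, pp. 679--706, 1985.

\bibitem{oai}
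OpenAI, ``Asymptotically minimal maxima of real Littlewood polynomials,'' preprint, github.com/openai/math, Sep. 23, 2026.

\bibitem{oai2}
OpenAI, ``Ultraflat real Littlewood polynomials,'' preprint, github.com/openai/math, Oct. 5, 2026.

\bibitem{dillon}
J.~F. Dillon, ``Elementary Hadamard difference sets,'' Ph.D. dissertation, University of Maryland, 1974.

\bibitem{lovett}
S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, pp. 1573--1582, 2015.

\bibitem{lsv}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, pp. 151--160, 1986.

\bibitem{fjk}
H.~Fiedler, W.~Jurkat, and O.~K\"orner, ``Asymptotic expansions of finite theta series,'' \emph{Acta Arith.}, vol.~32, pp. 129--146, 1977.

\end{thebibliography}

\end{document}
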